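\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\vr}{\varrho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Stability and Concentration of Entropy Regularized Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen and Li showed that the duals of $\ell_1$ regularized AdaBoost and LogitBoost are entropy regularized linear programs, and asked why this regularization helps generalization. We give an answer for arbitrary data distributions and arbitrary finite pools of weak classifiers. The optimal margin bound for voting classifiers contains a term of order $\sqrt{\ln N/(\theta^2M)}$, where $M$ is the sample size, $N$ the size of the pool and $\theta$ the margin. We prove that, in expectation, the entropy regularized programs do not pay this term. Their remainder is of order $1/M$ up to a logarithm, however noisy the labels are. When the example weights are also bounded, we prove that the learned margins, suitably clipped, satisfy a Gaussian concentration inequality. Two independent runs then agree to any fixed accuracy on all but an $\tilde O(1/M)$ fraction of the population, although each may disagree with the population solution on a fraction $M^{-1/2}$. The agreement bound is optimal up to logarithms. Both phenomena fail for the hinge loss, whose dual has no entropy term.
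\end{abstract}

\section{Introduction}

The success of AdaBoost \cite{FS} is usually explained through the margins of the training examples \cite{SFBL}. Breiman \cite{Breiman} found that a larger minimum margin can come with a larger test error, and attention moved to the margin distribution \cite{RS,KP,GZ}.

Let $\nu(\theta)$ be the fraction of $M$ training examples with margin at most $\theta$. Larsen and Schalburg \cite{LS} proved that, at any fixed confidence level and for $\theta^2M>e\ln N$, every vote over $N$ weak classifiers satisfies
\begin{equation}\label{eq:LS}
\text{test error}\le \nu(\theta)
+C\sqrt{\frac{\nu(\theta)\ln(e/\nu(\theta))\ln N}{\theta^2M}}
+C\,\frac{\ln N}{\theta^2M}\ln\frac{\theta^2M}{\ln N}.
\end{equation}
This matches a lower bound of Gr{\o}nlund, Kamma and Larsen \cite{GKL}. The case $\nu(\theta)=0$ is now settled for VC classes too \cite{Hogsgaard}. On noisy data $\nu(\theta)$ does not vanish, and the square root dominates the remainder.

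A bound that holds for all votes cannot use the way in which the vote was found. Shen and Li \cite{SL} identified a difference between the algorithms themselves. With an $\ell_1$ constraint, the exponential, logistic and generalized hinge losses all have the dual of LPBoost, plus an entropy of the example weights. They suggested that keeping these weights even improves generalization, and asked why and how. Their answer goes through the mean and variance of the margins. It assumes that the margins are Gaussian, which, as they note, need not hold.

Stability is the usual tool for analyzing a particular algorithm \cite{BE}, but it does not apply directly. The entropy is in the dual. The primal has only an $\ell_1$ constraint, and sparse methods of this kind are not uniformly stable \cite{XCM}. The stability analysis of AdaBoost in \cite{KN} assumes a stable weak learner. The classical leave-one-out bound \cite{Vapnik} counts examples of nonzero weight, and here every example has nonzero weight.

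Concentration of convex estimators has been studied in \cite{Chatterjee,GW}. Closest to our second result is the work of Kur, Putterman and Rakhlin \cite{KPR}. They combine concentration with a covering argument to show that the variance of least squares can be much smaller than its squared bias. Their minimax-rate bounds rest on Gaussian noise with a fixed design, or on further assumptions, such as isoperimetry, for a random design. Boosting offers no such structure, so the concentration itself has to be proved.

Our contributions are as follows.
\begin{enumerate}
\item For the entropy regularized programs, the square root in \eqref{eq:LS} can be removed in expectation (Theorem~\ref{thm:mean}). For $\ell_1$ regularized AdaBoost at temperature $T\le\theta$, only the last term of \eqref{eq:LS} remains. There is no assumption on the data.
\item On samples where the example weights are bounded, every Lipschitz statistic of the clipped margin function has Gaussian tails at scale $\tilde O(M^{-1/2})$ (Theorem~\ref{thm:gauss}). The weak classifiers may be arbitrarily dependent.
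\item On such samples, two independent runs agree outside a set of probability $\tilde O(1/M)$, and the improved margin bound holds with high probability, up to logarithms and the usual confidence term (Theorem~\ref{thm:agree}).
\item Explicit examples show that the rates are sharp and that the conclusions fail for the hinge loss. They also show that the agreement between runs is not explained by convergence to the population solution.
\end{enumerate}

We write $C,c$ for positive constants that may change from line to line. They are absolute unless stated otherwise. The notation $\tilde O$ hides logarithms of $M$ and $N$. We put $a\vee a'=\max(a,a')$, $a\wedge a'=\min(a,a')$ and $a_+=a\vee0$. The Euclidean norm is $\|\cdot\|$, and $Pg$ is the integral of $g$ under $P$.

Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:main} states and proves the theorems. Section~\ref{sec:ex} gives the examples, and the last section discusses what remains open.

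\section{Boosting Algorithms}\label{sec:alg}

Examples $z=(x,y)$, with $y=\pm1$, are drawn independently from a distribution $P$. The weak classifiers $h_1,\dots,h_N$ take values in $[-1,1]$, and $M,N\ge2$. A probability vector $w\in\mathbb R^N$ defines a vote with margin function
\[
\vr_w(z)=y\sum_{j=1}^N w_jh_j(x)\in[-1,1].
\]
Given a sample $S=(z_1,\dots,z_M)$, a convex nonincreasing loss $\ell$ and a temperature $T>0$, the algorithm solves
\begin{equation}\label{eq:primal}
\min_w\ \sum_{i=1}^M T\,\ell\bigl(\vr_w(z_i)/T\bigr).
\end{equation}
Thus $1/T$ is the $\ell_1$ norm of the unnormalized coefficients. For $\ell(a)=e^{-a}$ this is AdaBoost$_{\ell1}$ of \cite{SL}, which their column generation method solves.

Ties in \eqref{eq:primal} are broken by any measurable rule. We denote the margin function of the solution by $\vr_S$. Its test and training margin distributions are
\[
\mu_S(s)=P\{\vr_S\le s\},\qquad \nu_S(s)=\tfrac1M\#\{i:\vr_S(z_i)\le s\}.
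\]
The test error is $\mu_S(0)$, with a zero margin counted as an error.

For differentiable $\ell$, an example of margin $t$ has the unnormalized dual weight $u(t)=-\ell'(t/T)$. The optimality condition for \eqref{eq:primal} is
\begin{equation}\label{eq:kkt}
\sum_{i=1}^M u(\vr_S(z_i))\,\bigl(\vr_w(z_i)-\vr_S(z_i)\bigr)\le0\quad\text{for all }w.
\end{equation}

An entropy term in the dual makes the weight respond to the margin. We say that $u$ \emph{decays at rate $\gamma>0$ on $[s,s+\theta]$} if
\begin{equation}\label{eq:decay}
u(t)>0\quad\text{and}\quad u(t+\theta/5)\le(1-\gamma)\,u(t)\qquad\text{for all }t\in[s,s+4\theta/5].
\end{equation}
Table~\ref{tab} lists valid rates. They follow from $1-e^{-y}\ge y/(1+y)$ and $(e^y-1)/(e^y+1)\ge y/(2+y)$ for $y\ge0$. The hinge loss has constant weight below $T$, so it has no such rate.

\begin{table}[h]
\centering
\caption{Losses, their dual regularizers \cite{SL}, and the decay of their weights.}\label{tab}
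\begin{tabular}{llll}
\hline\hline
loss $\ell(a)$ & entropy in the dual & $1/\gamma$ & range of $s$\\
\hline
$e^{-a}$ & Shannon & $1+5T/\theta$ & all $s$\\
$\ln(1+e^{-a})$ & binary & $1+10T/\theta$ & $s\ge0$\\
$(1-a)_+^p$, $p>1$ & Tsallis & $1+5T/((p-1)\theta)$ & $0\le s\le T-\theta$\\
$(1-a)_+$ & none & no decay & \\
\hline\hline
\end{tabular}
\end{table}

We use the sampling device of \cite{SFBL}. Let $\tilde w$ be the empirical distribution of $k$ independent draws from $w$. We call such a vector a \emph{$k$-average}; there are at most $N^k$ of them. By Hoeffding's inequality, for every $z$,
\begin{equation}\label{eq:maurey}
\Pr\{|\vr_{\tilde w}(z)-\vr_w(z)|>r\}\le2e^{-kr^2/2}.
\end{equation}
Put $k(r)=\lceil2r^{-2}\ln(16M)\rceil$. Integrating \eqref{eq:maurey} shows that, for every measure $\pi$ of total mass $2M$ and every $w$, some $k(r)$-average satisfies
\begin{equation}\label{eq:net}
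\pi\{|\vr_{\tilde w}-\vr_w|>r\}\le\tfrac14 .
\end{equation}
In particular, on any $2M$ points the $k(r)$-averages approximate every vote uniformly to within $r$.

\section{Margins of Entropy Regularized Boosting}\label{sec:main}

\subsection{Entropy removes the square root from the margin bound}

The solution of \eqref{eq:primal} need not be stable. We show that it agrees with a stable vote on all but a few examples, and that their number does not depend on $M$.

Let $R(v)=\sum_jv_j\ln(Nv_j)\in[0,\ln N]$. For $\lambda>0$, let $v_S$ minimize the objective of \eqref{eq:primal} plus $\lambda R$. This vote is used only in the analysis. Part (ii) of the next lemma is the stability argument of \cite{BE}, with the weight of the new example in place of a Lipschitz constant.

\begin{lemma}\label{lem:ref}
Let $\ell$ be convex, nonincreasing and differentiable. Let $S^+$ be $S$ with an example $z$ appended, and write $v=v_S$ and $v^+=v_{S^+}$. Then
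\begin{align*}
\text{(i)}\quad&\sum_{i=1}^M\bigl(u(\vr_v(z_i))-u(\vr_S(z_i))\bigr)\bigl(\vr_S(z_i)-\vr_v(z_i)\bigr)\le\lambda\ln N,\\
\text{(ii)}\quad&\vr_{v^+}(z)-\vr_v(z)\le 2u(\vr_{v^+}(z))/\lambda .
\end{align*}
Every term in (i) is nonnegative.
\end{lemma}

\begin{proof}
If $v$ minimizes $f+g$ over a convex set, with $f$ differentiable and $g$ convex, then
\begin{equation}\label{eq:composite}
\ip{\nabla f(v)}{w-v}+g(w)-g(v)\ge0\quad\text{for all feasible }w.
\end{equation}
Take $g=\lambda R$ and let $w$ solve \eqref{eq:primal}. This gives $\sum_iu(\vr_v(z_i))(\vr_S(z_i)-\vr_v(z_i))\le\lambda\ln N$. Adding \eqref{eq:kkt} with $w=v$ proves (i). The terms are nonnegative because $u$ is nonincreasing.

Let $O$ be the regularized objective on $S$, and let $\Delta$ be the left side of (ii). By Pinsker's inequality, $O$ is $\lambda$-strongly convex in the $\ell_1$ norm. Hence
\[
\tfrac\lambda2\Delta^2\le\tfrac\lambda2\|v^+-v\|_1^2\le O(v^+)-O(v)\le u(\vr_{v^+}(z))\,\Delta .
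\]
The last step is \eqref{eq:composite} at $v^+$, with $g=O$ and with $f$ the loss on $z$.
\end{proof}

\begin{theorem}\label{thm:mean}
Let $\ell$ be convex, nonincreasing and differentiable. Let $0<\theta\le1$, and suppose that $u$ decays at rate $\gamma$ on $[s,s+\theta]$. Draw $S\sim P^M$, and form $S^+$ by appending an independent example $z$. Then
\begin{equation}\label{eq:pivot}
\Pr\{\vr_S(z)\le s,\ \vr_{S^+}(z)>s+\theta\}\le
\varepsilon_M:=\frac{C\ln N}{\theta^2M}\left[\frac1\gamma+\ln\Bigl(e+\frac{\theta^2M}{\ln N}\Bigr)\right].
\end{equation}
Consequently
\begin{equation}\label{eq:mean}
\E\,\mu_S(s)\le\E\,\nu_{S^+}(s+\theta)+\varepsilon_M .
\end{equation}
If $\ell$ is strictly decreasing, then also $\E\,\nu_{S^+}(s)\le\E\,\mu_S(s)$.
\end{theorem}

\begin{proof}
Put $\eta=\theta/5$, $t_j=s+j\eta$ and $\lambda=2u(t_4)/\eta$. By Lemma~\ref{lem:ref}(ii), $\vr_{v^+}(z)>t_4$ implies $\vr_v(z)>t_3$. The event in \eqref{eq:pivot} therefore requires $z$ to lie in one of the sets
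\[
A=\{\vr_S\le t_0,\ \vr_v>t_3\},\qquad B=\{\vr_{v^+}\le t_4,\ \vr_{S^+}>t_5\}.
\]

\emph{The set $B$.} Apply Lemma~\ref{lem:ref}(i) to $S^+$. By \eqref{eq:decay}, each example of $S^+$ in $B$ contributes at least $\gamma u(t_4)\eta$. Their number is thus at most $n_0=2\ln N/(\gamma\eta^2)$.

We claim that any set of examples described by such conditions contains $z$ with probability equal to its expected fraction of $S^+$. This is exchangeability when the tie-breaking rule ignores the order of the sample. For a general rule, we apply the rule to $S^+$ in a uniformly random order. This convention does not change the law of $\nu_{S^+}$, and we adopt it in \eqref{eq:pivot}. Hence $\Pr\{z\in B\}\le n_0/(M+1)$.

\emph{The set $A$.} In the same way, at most $n_0$ examples of $S$ lie in $A'=\{\vr_S\le t_1,\ \vr_v>t_2\}$, since each contributes at least $\gamma u(t_1)\eta\ge\gamma u(t_4)\eta$. Draw $k$-averages $\tilde w$ and $\tilde v$ from the two votes, and set
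\[
\tilde A=\{\vr_{\tilde w}\le t_0+\eta/2,\ \vr_{\tilde v}>t_2+\eta/2\}.
\]
By \eqref{eq:maurey}, at each point the inequalities $1_A\le1_{\tilde A}\le1_{A'}$ fail with probability at most $q=4e^{-k\eta^2/8}$. Let $\hat P$ be the empirical distribution of $S$. Averaging over $\tilde w$ and $\tilde v$ gives
\[
P(A)\le2\hat P(A')+3q+\max_{\tilde A}\bigl(P(\tilde A)-2\hat P(\tilde A)\bigr),
\]
where the maximum is over a fixed family of at most $N^{2k}$ sets. For each fixed set $F$,
\begin{equation}\label{eq:chernoff}
\E\exp\bigl(MP(F)/2-M\hat P(F)\bigr)\le1,\qquad
\E\exp\bigl(M\hat P(F)-2MP(F)\bigr)\le1 .
\end{equation}
By the first inequality and Jensen's inequality, the maximum has expectation at most $4k\ln N/M$. Thus
\[
\Pr\{z\in A\}\le\frac{2n_0}M+3q+\frac{4k\ln N}M .
\]
The choice $k=\lceil8\eta^{-2}\ln(e+\theta^2M/\ln N)\rceil$ proves \eqref{eq:pivot}.

Since $\Pr\{\vr_S(z)\le t\}=\E\,\mu_S(t)$ and $\Pr\{\vr_{S^+}(z)\le t\}=\E\,\nu_{S^+}(t)$, inequality \eqref{eq:mean} follows. Finally, the optimality of the two solutions gives $\ell(\vr_{S^+}(z)/T)\le\ell(\vr_S(z)/T)$. For strictly decreasing $\ell$ this means $\vr_{S^+}(z)\ge\vr_S(z)$, which proves the last claim.
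\end{proof}

For AdaBoost$_{\ell1}$ and LogitBoost, the theorem reads
\begin{equation}\label{eq:headline}
\E[\text{test error}]\le\E\,\nu_{S^+}(\theta)+\frac{C\ln N}{\theta^2M}\left[\frac T\theta+\ln\Bigl(e+\frac{\theta^2M}{\ln N}\Bigr)\right].
\end{equation}
The coefficient of $\nu$ is exactly one. No factor $e^{1/T}$ appears, although the exponential loss has derivatives of that size.

Multiplying \eqref{eq:pivot} by $M+1$ shows the mechanism. In expectation, only $\tilde O(1/(\gamma\theta^2))$ training examples cross the interval $[s,s+\theta]$ because of their own presence in the sample.

For AdaBoost$_{\ell1}$ the theorem holds at every level $s$, so it compares the whole margin distributions. Let $\alpha=\ln N/M$. The L\'evy distance between $\E\mu_S$ and $\E\nu_{S^+}$ is at most
\[
C\bigl(\alpha\ln(e+1/\alpha)\bigr)^{1/3}+C(\alpha T)^{1/4}.
\]
For $T\le\alpha^{1/3}$ this is $\tilde O(M^{-1/3})$. The uniform rate of \cite{KP} is $M^{-1/4}$.

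\subsection{A norm comparison and a coupling inequality}

The high probability results need two lemmas. From now on $0<\delta\le1/2$, and
\[
D=\ln(N/\delta)\,\ln^3(2M).
\]
The first lemma is a relative deviation bound of a standard kind; compare \cite{SST}.

\begin{lemma}\label{lem:norm}
Let $\psi:[-1,1]^2\to[0,1]$ be $1$-Lipschitz in the maximum norm, and consider all functions $g=\psi(\vr_w,\vr_{w'})$. Each of the following holds for all such $g$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] For a given $r\in(0,1]$, $\ MP\{g>3r\}\le2\#\{i:g(z_i)>r\}+CD/r^2$.
\item[(ii)] $MPg^2\le C\bigl(\sum_ig(z_i)^2+D\bigr)$ and $\sum_ig(z_i)^2\le C\bigl(MPg^2+D\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the sets $\{\tilde g>2r\}$, where $\tilde g$ is built from two $k(r)$-averages. Put $E=C\ln(N/\delta)\ln(2M)/r^2$. By \eqref{eq:chernoff} and a union bound, with probability at least $1-\delta$ all these sets satisfy $MP\le2M\hat P+E$ and $M\hat P\le2MP+E$.

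Given $g$, apply \eqref{eq:net} to $w$ and to $w'$ with $\pi=M\hat P+MP$. We obtain $\tilde g$ with $|g-\tilde g|\le r$ at every sample point, and outside a set of probability $1/M$. Hence
\[
MP\{g>3r\}\le2M\hat P\{g>r\}+E+2,
\]
and the same holds with $P$ and $\hat P$ exchanged. This proves (i).

For (ii), use both inequalities at $r_j=2^{-j}$ for $0\le j\le J=\lceil\frac12\log_2M\rceil$, with $\delta/(J+1)$ in place of $\delta$. Multiply by $r_j^2$ and sum over $j$. The error terms add up to at most $CD$. It remains to note that
\[
g^2\le\frac9M+36\sum_jr_j^21\{g>3r_j\},\qquad\sum_jr_j^21\{g>r_j\}\le\tfrac43g^2.\qedhere
\]
\end{proof}

The second lemma is the main tool. A coupling of two large subsets of the cube typically changes about $\sqrt M$ coordinates, so a bound that counts changed coordinates loses a power of $M$. We use Marton's sequential coupling \cite{Marton} and replace each change by its conditional mean. The resulting vector has bounded length. It splits into a drift common to both sides and two martingale terms, and the martingale terms can be handled by chaining.

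\begin{lemma}\label{lem:couple}
Let $\Gamma\ge1$. Suppose that, for every $r\in(0,1]$, the set $\mathcal V\subset[-1,1]^M$ has a cover of radius $r$ in the maximum norm with at most $e^{\Gamma/r^2}$ elements. Let $A,A'\subset\{\pm1\}^M$ have uniform measure at least $e^{-\tau}$. Then there is a random pair $(\sigma,\sigma')\in A\times A'$ such that every map $V:\{\pm1\}^M\to\mathcal V$ satisfies
\[
\E\ip{\sigma'-\sigma}{V(\sigma)-V(\sigma')}\le C\sqrt\tau\Bigl[\bigl(\E\|V(\sigma)-V(\sigma')\|^2\bigr)^{1/2}+\sqrt\Gamma\ln(2M)\Bigr].
\]
\end{lemma}

\begin{proof}
\emph{The coupling.} Let $\beta_i$ be the conditional mean of $\sigma_i$ given $\sigma_{<i}$, under the uniform distribution on $A$. Define $\beta_i'$ from $\sigma'_{<i}$ and $A'$ in the same way. Take independent uniform variables $\omega_i\in[0,1]$. Set $\sigma_i=1$ exactly when $\omega_i\le(1+\beta_i)/2$, and $\sigma_i'=1$ exactly when $\omega_i\le(1+\beta_i')/2$. Then $\sigma$ and $\sigma'$ are uniform on $A$ and $A'$. The chain rule for relative entropy and Pinsker's inequality give
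\[
\E\|\beta\|^2\le2\tau,\qquad\E\|\beta'\|^2\le2\tau .
\]

\emph{Conditioning.} Put $a_i=\E[\sigma_i'-\sigma_i\mid\omega_{<i},\sigma_i]$. The vector $\sigma$ is a function of $\sigma_{\le i}$ and $\omega_{>i}$. So $\E[V_i(\sigma)\mid\omega_{\le i}]$ depends only on $\sigma_{\le i}$, and
\[
\E[(\sigma_i'-\sigma_i)V_i(\sigma)]=\E[a_iV_i(\sigma)].
\]
We claim that
\begin{equation}\label{eq:soft}
\E[a_i^2\mid\omega_{<i}]\le8(\beta_i^2+\beta_i'^2).
\end{equation}
If $\beta_i'=\beta_i$ then $a_i=0$. By symmetry we may otherwise assume $\beta_i'>\beta_i$. Then $a_i=0$ when $\sigma_i=1$, and $a_i=2(\beta_i'-\beta_i)/(1-\beta_i)$ when $\sigma_i=-1$. The left side of \eqref{eq:soft} equals $2(\beta_i'-\beta_i)^2/(1-\beta_i)$. For $\beta_i\le1/2$ this is at most $4(\beta_i'-\beta_i)^2$. For $\beta_i>1/2$ it is at most $2(1-\beta_i)\le4\beta_i^2$. This proves the claim.

Therefore $\xi_i=a_i-(\beta_i'-\beta_i)$ is a martingale difference sequence with $\E\|\xi\|^2\le32\tau$. Conditioning on $\sigma_i'$ in place of $\sigma_i$ gives a second such sequence $\xi'$, with the same drift. Hence
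\begin{equation}\label{eq:split}
\E\ip{\sigma'-\sigma}{V(\sigma)-V(\sigma')}=\E\ip{\beta'-\beta}{V(\sigma)-V(\sigma')}+\E\ip\xi{V(\sigma)}-\E\ip{\xi'}{V(\sigma')}.
\end{equation}
The Cauchy--Schwarz inequality bounds the first term as required.

\emph{Chaining.} For all real $x$ we have $e^{x-x^2}\le1+x+x^2$. Indeed, the left side is at most $1+x$ for $x\ge-1/2$, and at most $1/2$ otherwise. Put $Q=\sum_i(\xi_i^2+\E[\xi_i^2\mid\omega_{<i}])$. Successive conditioning shows that
\[
\E\exp\bigl(\lambda\ip\xi x-\lambda^2r^2Q\bigr)\le1
\]
for every $\lambda>0$ and every fixed $x$ with $\|x\|_\infty\le r$. For a finite set $W$ of such vectors, Jensen's inequality gives
\begin{equation}\label{eq:finite}
\E\max_{x\in W}\ip\xi x\le\inf_{\lambda>0}\Bigl(\frac{\ln|W|}\lambda+\lambda r^2\,\E Q\Bigr)\le Cr\sqrt{\tau\ln|W|}.
\end{equation}
Approximate each $x\in\mathcal V$ at the radii $2^{-j}$ for $1\le j\le\lceil\frac12\log_2M\rceil$, starting from the zero vector. The increments at level $j$ have maximum norm at most $3\cdot2^{-j}$, and there are at most $\exp(2\cdot4^j\Gamma)$ of them. By \eqref{eq:finite}, each level contributes at most $C\sqrt{\tau\Gamma}$. The final remainder has Euclidean norm at most $1$, so it contributes at most $\E\|\xi\|$. Thus
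\[
\E\sup_{x\in\mathcal V}\ip\xi x\le C\sqrt{\tau\Gamma}\,\ln(2M).
\]
The same bound holds for $-\xi'$. Substituting in \eqref{eq:split} completes the proof.
\end{proof}

\subsection{Bounded weights give Gaussian concentration of the margins}

For the rest of Section~\ref{sec:main}, let $T\le1$, and let $\ell$ be the exponential, logistic or squared hinge loss. Fix $b\ge1$. Constants may now depend on $b$, and they are all at most $e^{O(b)}$.

We call a sample $S$ \emph{capped} if all its training margins are at least $-bT$. For AdaBoost$_{\ell1}$ this says that no example weight exceeds $e^b$. The condition can be checked after training, and it always holds when $T\ge1/b$. The losses have little or no curvature at large margins, so we study the clipped margin
\[
\bar\vr=(-bT)\vee(\vr\wedge T).
\]
Clipping does not change the predicted label.

Let $B_\ell(a',a)=\ell(a')-\ell(a)-\ell'(a)(a'-a)$. All three losses satisfy
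\begin{equation}\label{eq:curv}
\bigl(\ell(a')-\ell(a)\bigr)^2+(a'\wedge1-a\wedge1)^2\le C\,B_\ell(a',a)\qquad(a,a'\ge-b).
\end{equation}
The second term is bounded because $\ell''\ge c$ on $(-b,1)$. For the squared hinge loss, the first term is at most a constant times the second. For the exponential loss, $B_\ell$ is a relative entropy of the weights $x=e^{-a}$ and $x'=e^{-a'}$:
\[
B_\ell=x\ln(x/x')-x+x'\ge(\sqrt x-\sqrt{x'})^2\ge(x-x')^2/(4e^b).
\]
The logistic case follows by comparison, since $|\ell'(a)|\le e^{-a}$ and $\ell''(a)\ge e^{-a}/(4e^{2b})$ for $a\ge-b$.

Define $\phi(t)=T\ell(t/T)$ for $t\ge-bT$, and continue $\phi$ along its tangent for $t<-bT$. It is convex and $C$-Lipschitz. For two votes put
\[
g_{w,w'}=\bigl|\phi(\vr_w\vee(-bT))-\phi(\vr_{w'}\vee(-bT))\bigr|+|\bar\vr_w-\bar\vr_{w'}|,
\qquad e_w=(-bT-\vr_w)_+ .
\]
After division by a constant, both families have the form required in Lemma~\ref{lem:norm}. Call a sample \emph{typical} if part (ii) of that lemma holds for both. This has probability at least $1-2\delta$.

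Draw $2M$ independent examples $z_i^{+},z_i^{-}$, and for $\sigma\in\{\pm1\}^M$ let $S_\sigma=(z_i^{\sigma_i})_{i\le M}$. If $\sigma$ is uniform, then $S_\sigma$ and $S_{-\sigma}$ are independent samples from $P$. Write $\vr_\sigma$ for $\vr_{S_\sigma}$. With the $2M$ examples fixed, define
\[
\Omega=\{\sigma:\ S_\sigma\text{ is capped, and }S_\sigma,S_{-\sigma}\text{ are typical}\}.
\]

\begin{lemma}\label{lem:key}
If $A,A'\subset\Omega$ have uniform measure at least $e^{-\tau}$, then there are $\sigma\in A$ and $\sigma'\in A'$ with
\[
MP(\bar\vr_\sigma-\bar\vr_{\sigma'})^2+\sum_{i,\pm}(\bar\vr_\sigma-\bar\vr_{\sigma'})^2(z_i^\pm)\le C(T^2\tau+D).
\]
\end{lemma}

\begin{proof}
Put $V_i(w)=\frac12\bigl[\phi(\vr_w(z_i^+))-\phi(\vr_w(z_i^-))\bigr]$. Then
\[
L_\sigma(w):=\sum_i\phi(\vr_w(z_i^{\sigma_i}))=L_0(w)+\ip\sigma{V(w)},
\]
where $L_0$ does not depend on $\sigma$. Take $\sigma,\sigma'\in\Omega$ with solutions $w,w'$, and write $g=g_{w,w'}$.

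Since $S_\sigma$ is capped, $\phi'=-u$ at its training margins. So \eqref{eq:kkt} gives
\[
L_\sigma(w')-L_\sigma(w)\ge\sum_{z\in S_\sigma}B_\phi(\vr_{w'}(z),\vr_w(z))\ge\frac cT\sum_{z\in S_\sigma}g(z)^2 .
\]
For the second inequality, note that replacing $\vr_{w'}(z)$ by $\vr_{w'}(z)\vee(-bT)$ moves it towards $\vr_w(z)$. This can only decrease $B_\phi$, and then \eqref{eq:curv} applies. In the same way $L_{\sigma'}(w)-L_{\sigma'}(w')\ge0$. Add the two inequalities and use that $S_\sigma$ is typical:
\begin{equation}\label{eq:basic}
MPg^2\le CT\ip{\sigma'-\sigma}{V(w)-V(w')}+CD .
\end{equation}

The function $e_w$ vanishes on $S_\sigma$, so $MPe_w^2\le CD$. Likewise $MPe_{w'}^2\le CD$. Also $|\phi(\vr_w)-\phi(\vr_{w'})|\le g+C(e_w+e_{w'})$. Both halves of the $2M$ examples are typical, and hence
\begin{equation}\label{eq:vnorm}
\|V(w)-V(w')\|^2+\sum_{i,\pm}g(z_i^\pm)^2\le C(MPg^2+D).
\end{equation}

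By \eqref{eq:net}, the vectors $V(w)/C$ satisfy the hypothesis of Lemma~\ref{lem:couple} with $\Gamma=C\ln N\ln(2M)$. Note that $\Gamma\ln^2(2M)\le CD$. Take the coupling from that lemma, and let $X$ be the expectation of $MPg^2$ under it. By \eqref{eq:basic} and \eqref{eq:vnorm},
\[
X\le CT\sqrt\tau\,\sqrt{X+D}+CD .
\]
Thus $X\le C(T^2\tau+D)$. Some pair has $MPg^2\le X$, and \eqref{eq:vnorm} finishes the proof.
\end{proof}

In the next two proofs the failure probability is a fixed multiple of $\delta$. Rescaling $\delta$ changes only the constants.

\begin{theorem}\label{thm:gauss}
Let $\Psi:L^2(P)\to\mathbb R$ be $1$-Lipschitz, and let $S,S'$ be independent samples of size $M$. With probability at least $1-\delta$, if both samples are capped then
\[
|\Psi(\bar\vr_S)-\Psi(\bar\vr_{S'})|\le C\sqrt{\frac{\ln(N/\delta)\ln^3(2M)}M}.
\]
\end{theorem}

\begin{proof}
Fix the $2M$ examples and write $\Psi_\sigma=\Psi(\bar\vr_\sigma)$. We may assume that $\Omega$ has measure at least $\delta$. Let $q$ be the smallest number for which $\{\sigma\in\Omega:\Psi_\sigma\le q\}$ has measure at least $\delta$. Let $q'$ be the largest number for which $\{\sigma\in\Omega:\Psi_\sigma\ge q'\}$ has measure at least $\delta$.

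Lemma~\ref{lem:key} with $\tau=\ln(1/\delta)$ gives $q'-q\le C\sqrt{D/M}$. The set of $\sigma\in\Omega$ with $\Psi_\sigma<q$ or $\Psi_\sigma>q'$ has measure at most $2\delta$. So $\sigma$ and $-\sigma$ both avoid it with probability at least $1-4\delta$. Finally, $S_\sigma$ and $S_{-\sigma}$ are both typical with probability at least $1-4\delta$. If they are also capped, then $\sigma,-\sigma\in\Omega$.
\end{proof}

The Gaussian hypothesis of \cite{SL} concerns the spread of the margins over the examples. It cannot hold in general: a vote concentrated on one binary classifier has two margin values. Theorem~\ref{thm:gauss} gives a different Gaussian property, which concerns fluctuations over training samples and needs no independence among the weak classifiers. It applies, for instance, to the mean and the standard deviation of the clipped test margin.

\subsection{Independent runs learn almost the same classifier}

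We now combine Lemma~\ref{lem:key} with a cover of the votes, following the idea of \cite{KPR}. The cover is taken in the maximum norm at the coarse scale $\theta$, where it is small.

\begin{theorem}\label{thm:agree}
Let $0<\theta\le T$, and let $S,S'$ be independent samples of size $M$. With probability at least $1-\delta$ the following hold.
\begin{enumerate}
\item[(i)] If $S$ and $S'$ are capped, then
\[
P\{|\bar\vr_S-\bar\vr_{S'}|>\theta\}\le\frac{CT^2D}{\theta^4M}.
\]
\item[(ii)] If $S$ is capped, then
\[
\mu_S(0)\le\nu_S(\theta)+C\sqrt{\frac{\ln(1/\delta)}M}+\frac{CTD}{\theta^3M}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix the $2M$ examples. By \eqref{eq:net}, we can assign to each $\sigma\in\Omega$ a $k(\theta/16)$-average that is within $\theta/16$ of $\vr_\sigma$ on all of them. This partitions $\Omega$ into at most $K=N^{k(\theta/16)}$ cells. Within a cell, margins differ by at most $\theta/8$ on these examples.

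Put $\tau=\ln(K/\delta)\le CD/\theta^2$, and call a cell \emph{heavy} if its measure is at least $e^{-\tau}$. The other cells have total measure at most $\delta$.

Let $\sigma,\sigma'$ lie in heavy cells, and apply Lemma~\ref{lem:key} to those two cells. Wherever $\bar\vr_\sigma$ and $\bar\vr_{\sigma'}$ differ by more than $\theta/3$, the pair provided by the lemma differs by more than $\theta/12$. Hence
\begin{equation}\label{eq:count}
\#\{(i,\pm):|\bar\vr_\sigma-\bar\vr_{\sigma'}|(z_i^\pm)>\theta/3\}\le\frac{C(T^2\tau+D)}{\theta^2}\le n_1:=\frac{CT^2D}{\theta^4}.
\end{equation}
For (i), take $\sigma'=-\sigma$. Then apply Lemma~\ref{lem:norm}(i) to the functions $\frac12|\bar\vr_w-\bar\vr_{w'}|$ with $r=\theta/6$.

For (ii), we may assume that a heavy cell exists. Choose a representative margin function $\vr_H$ for each heavy cell $H$, and let $\vr_0$ be one of them. Define the following subsets of the $2M$ examples:
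\[
F_0=\{\vr_0\le\theta/2\},\qquad F_H=\{\vr_H\le\theta/8\}\cup\bigl(F_0\cap\{\vr_H\le7\theta/8\}\bigr).
\]
For $\sigma\in H$ we have
\begin{equation}\label{eq:sandwich}
\{\vr_\sigma\le0\}\subset F_H\subset\{\vr_\sigma\le\theta\}.
\end{equation}
On the symmetric difference of $F_H$ and $F_0$, the functions $\bar\vr_H$ and $\bar\vr_0$ differ by at least $3\theta/8$. By \eqref{eq:count}, it has at most $n_1$ elements.

Let $Z(F)$ be the number of elements of $F$ in $S_{-\sigma}$ minus the number in $S_\sigma$. For fixed $F$ this is a linear form in $\sigma$ with coefficients in $\{0,\pm1\}$. The form $Z(F_H)-Z(F_0)$ has at most $n_1$ nonzero coefficients. By Hoeffding's inequality and a union bound, with probability at least $1-2\delta$ every heavy cell satisfies
\[
Z(F_H)\le C\sqrt{M\ln(1/\delta)}+C\sqrt{n_1\tau}\le C\sqrt{M\ln(1/\delta)}+CTD/\theta^3 .
\]
By \eqref{eq:sandwich}, the number of errors of $\vr_\sigma$ on $S_{-\sigma}$ exceeds $M\nu_{S_\sigma}(\theta)$ by at most this amount. Since $S_{-\sigma}$ is independent of $S_\sigma$, one more use of Hoeffding's inequality proves (ii).
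\end{proof}

Suppose that samples are capped with probability at least $1/2$. By Fubini's theorem we can then fix a capped $S'$ in part (i), at the cost of doubling $\delta$. So there is a deterministic function which the capped runs reproduce, to accuracy $\theta$, on all but an $\tilde O(T^2/(\theta^4M))$ fraction of the population. The only square root in part (ii) is the one needed to estimate the error of a single fixed classifier.

\section{Examples}\label{sec:ex}

We test the theorems on problems whose solutions can be determined exactly. Most of them use the following pool. Let $m$ be a power of two, and let $X_1$ consist of $k$ groups of $m$ points, so that $X_1$ has $n=km$ points. On each group, a weak classifier equals plus or minus a row of the $m\times m$ Hadamard matrix. At one further point $x_0$, whose label is $+1$, it equals $1$. Thus $N=(2m)^k$.

Every function $f$ on $X_1$ with $|f|\le m^{-1/2}$ is a vote. Indeed, on each group its Hadamard coefficients have $\ell_1$ norm at most $\|f\|\le1$, and we can take the product of the resulting weights. We write $n_\pm(x)$ for the number of training examples $(x,\pm1)$.

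\subsection{The hinge loss pays the square root}

Take $\ell(a)=(1-a)_+$. This is soft-margin LPBoost with its margin parameter held at $T$. Let $T=m^{-1/2}$, $n\ge2$ and $M\ge16n$, and let $P$ be uniform on $X_1\times\{\pm1\}$. Every vote has test error at least $1/2$.

The loss can be minimized at all points at once, so every solution does this. Where $n_+\ne n_-$, the majority examples have margin at least $T$ and the minority examples have margin $-T$. At a tie the margins lie in $[-T,T]$. Every sample is therefore capped with $b=1$. For $0\le\theta<T$,
\[
M\nu_S(\theta)\le\frac M2-\frac12\sum_x\Bigl(|n_+-n_-|-(n_++n_-)\,1\{n_+=n_-\}\Bigr).
\]
Given $n_++n_-=j$, the summand has mean zero for even $j$, and mean at least $\sqrt{j/2}$ for odd $j$. The count $j$ is odd and at least $M/(2n)$ with probability at least $(1-e^{-2})/2-e^{-2}>1/4$. Applying this to $S^+$, we find
\[
\E\,\mu_S(0)-\E\,\nu_{S^+}(\theta)\ge c\sqrt{\frac nM}=c\sqrt{\frac{\ln N}{T^2M\ln(2/T^2)}}.
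\]
Moreover, two runs have opposite strict majorities at a given point with probability at least $c$. Their clipped margins thus differ by $2T$ on a set of constant expected probability. Bounding the weights, without an entropy term, gives neither the fast margin bound nor agreement between runs.

\subsection{The remainder terms are needed}

From here on we use the exponential loss.

\emph{The bound \eqref{eq:headline} is optimal up to logarithms when $\theta\ge T$.} Suppose that $\theta+T\ln(M+1)<1$. Let $m$ be the largest power of two with $m^{-1/2}>\theta+T\ln(M+1)$, and suppose that $n\le M$. Give each point of $X_1$ a fixed label and probability $1/M$, and give the remaining probability to $x_0$.

Some vote has all margins at least $m^{-1/2}$. So the solution on $S^+$ has $\sum_ie^{-\vr(z_i)/T}<e^{-\theta/T}$, and $\nu_{S^+}(\theta)=0$. Each point is missing from $S$ with probability at least $1/4$. Averaging over the labelings, we find one for which
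\[
\E\,\mu_S(0)\ge\frac n{8M}\ge\frac{c\ln N}{\theta^2M\ln^3M}.
\]

\emph{Theorem~\ref{thm:agree}(i) is optimal up to logarithms.} Let $M$ be large, $T\le1$ and $a\ge C\ln M$. Let $m$ be the largest power of two below $ca/(T^2\ln M)$, and suppose that $na\le M$. Give each point of $X_1$ probability $a/M$ and a fair random label, and give the rest to $x_0$.

With probability at least $1-1/M$, all counts $n_\pm$ in both samples are $a/2+O(\sqrt{a\ln M})$. The pointwise minimizer $f=\frac T2\ln(n_+/n_-)$ then satisfies $|f|\le T\wedge m^{-1/2}$. So it is the solution, and both samples are capped with $b=1$.

By symmetry and the Paley--Zygmund inequality, $n_+-n_-\ge\sqrt a/2$ in $S$ with probability at least $1/16$. Independently, $n_+\le n_-$ in $S'$ with probability at least $1/2$. At such a point the two solutions differ by more than $\theta:=T/(5\sqrt a)$. With constant probability this happens at $n/64$ or more points, and then
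\[
P\{|\bar\vr_S-\bar\vr_{S'}|>\theta\}\ge\frac{na}{64M}\ge\frac{c\,T^2\ln N}{\theta^4M\ln^2M}.
\]

\subsection{The runs do not agree with the population solution}

Take $T=1$, so that every sample is capped. Let $k=1$ and $M^3\le m<2M^3$. Change the Hadamard classifiers so that they vanish at $x_0$, and add the classifier $h_0=1\{x=x_0\}$. Give $x_0$ probability $1/(10\sqrt M)$, and spread the rest uniformly over $X_1\times\{\pm1\}$. The minimizer of the population loss is $h_0$, which has margin $1$ at $x_0$.

With probability tending to one, $x_0$ occurs at most $\sqrt M/5$ times, and the other sample points are distinct and number at least $M/2$. Their weights are at least $1/e$. By Parseval's identity, some Hadamard classifier has edge $\sum_iu_iy_ih(x_i)\ge\sqrt{M/2}/e$, where $u_i=u(\vr_S(z_i))$. The edge of $h_0$ is at most $\sqrt M/5$, which is smaller. By \eqref{eq:kkt}, $h_0$ gets weight zero, so the learned margin at $x_0$ is $0$.

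Each run thus differs from the population solution by $1$ on a set of probability $1/(10\sqrt M)$. Yet two runs differ from each other by a constant only on a set of probability $\tilde O(1/M)$. Comparing each run with the population solution cannot give Theorem~\ref{thm:agree}.

\subsection{Agreement needs the cap}

Let $T=1/(2\ln M)$, and take two weak classifiers and two points. The first point has a fair random label, and the classifiers take the values $T$ and $-T$ there. The second has label $+1$ and probability $1/M$, and the classifiers take the values $-1$ and $-1+2T$ there.

If the second point is absent from the sample, the solution is $O(T/\sqrt M)$ at the first point, in probability. If it is present, its weight is at least $M^2/e^2$, while the other weights total at most $eM$. For large $M$ the solution is then the second classifier. So with constant probability two runs differ by $T/2$ almost everywhere. Theorem~\ref{thm:mean} still applies to this problem.

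\section{Discussion and Conclusion}

We have separated two effects of limiting the example weights. An entropy term makes the weight of an example fall as its margin rises. This limits the number of examples that can move their own margins, and removes the square root from the margin bound in expectation. A bound on the weights, together with the entropy term, keeps any single example from moving the others. The learned classifier is then nearly deterministic. By the lower bound of \cite{GKL} and the hinge example, neither conclusion holds for arbitrary votes.

Three questions remain. First, for $\theta$ much smaller than $T$ we do not know whether the factor $T/\theta$ in \eqref{eq:headline} is optimal. Second, our high probability margin bound assumes a capped sample and has constants exponential in $b$. The cap is necessary for agreement between runs, but it may not be necessary for that bound. Third, the proofs use the optimality condition \eqref{eq:kkt}. They cover the totally corrective algorithms of \cite{SL} at convergence, and do not cover stage-wise AdaBoost with early stopping.

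\end{document}
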